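\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\g{\gamma}
\def\cR{\mathcal{R}}

\title{Two or Three Symbols for Distributed Consensus of High Order Critical Agents over Uniformly Rooted Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in quantized consensus is how the size of a message must grow with the order of the agents. For oscillators of order $2m$, Qiu, Xie and Hong obtained exponential consensus with $m$ to $2m$ bits per step on a fixed network, undirected when $m\ge2$. In this paper we show that no growth is needed. We consider $N$ identical stabilizable and detectable linear agents with spectral radius one, a common clock and no noise, and deterministic protocols that apply no input when the agents start in agreement. The network is directed and may switch, provided that its union over any $T$ consecutive steps contains a spanning tree. Two symbols, that is, one bit per step, give exponential consensus if these trees have a common root or if receivers can identify senders. For anonymous agents with changing roots three symbols suffice, and for $N\ge5$ two do not. This requires no acknowledgments and no knowledge of $N$, $T$ or the size of the initial states. When $N$ and $T$ are known, three symbols give a convergence exponent of order $1/(NT)$. For a given agent model and $N\ge4$, this order cannot be improved on this class of networks even with unquantized messages.
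\end{abstract}

\section{Introduction}

Agents that coordinate over a digital network can exchange only finitely many symbols per step. With a static quantizer, agreement is in general only approximate \cite{kashyap}. Exact agreement in the limit becomes possible when a scaled prediction error is quantized \cite{li2011}, and this approach gives finite data rates for general linear agents with measured or unmeasured states \cite{you,meng}. The question is then how few symbols are enough.

For single integrators the known alphabets are small. Three levels suffice on a fixed undirected network \cite{li2011}, five on switching directed networks that are periodically strongly connected \cite{li2014}, and three on switching undirected networks without a bound on the initial states \cite{olshevsky}. For higher orders the known counts increase: two bits for double integrators \cite{lixie2012}, and $n$ bits for $n$-th order integrators \cite{qiu2016}. The work closest to ours is that of Qiu, Xie and Hong \cite{source}. Each of their agents is a real Jordan block with $m$ pairs of poles $e^{\pm\jmath\theta}$, one input and one measured state. They reach exponential consensus with a quantizer of at least $2^m(1+|\cos\theta|)^m$ levels, or $m$ to $2m$ bits. Their network is fixed, it is undirected if $m\ge2$, and the design uses bounds on the Laplacian spectrum and the initial states. They leave switching directed topologies open.

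Later work has relaxed other aspects of the problem. Cooperative output regulation of continuous-time agents over switching graphs is achieved with finite bandwidth in \cite{ma}. One-bit consensus of controllable linear agents under communication noise is obtained in \cite{an}, for fixed or Markovian topologies; there a local stabilizing feedback changes the motion of each agent, and the mean square error decays as $1/t$. In distributed computing, counting and related tasks can be solved with one-bit messages on anonymous dynamic networks that are undirected and connected \cite{blanc,castronuovo}, and two processes can reach approximate agreement with messages of constant size \cite{delporte}. On directed networks whose root changes, the optimal order of the convergence exponent is known for scalar values and real-valued messages \cite{cbfn,fns}.

In this paper we determine the smallest alphabet for every stabilizable and detectable agent with spectral radius one. Protocols are deterministic and must apply no input when the agents start in agreement. The network is uniformly rooted, meaning that its union over any $T$ consecutive steps contains a spanning tree. The answer does not depend on the order of the agents or on their poles:
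\begin{center}
\begin{tabular}{l|c|c}
 & senders identified & anonymous agents\\ \hline
one node is always a root & 2 symbols & 2 symbols\\
the root may change & 2 symbols & 3 symbols ($N\ge5$)
\end{tabular}
\end{center}
Each entry is attained with exponential convergence by a protocol that knows neither $N$, nor $T$, nor a bound on the initial states (Theorem \ref{thm:main}). With fewer symbols even asymptotic consensus is impossible (Theorem \ref{thm:alphabet}). If $N$ and $T$ are known, the anonymous protocols have a convergence exponent of order $1/(dNT)$, where $d$ is the number of poles on the unit circle, unless a stable pole is slower. They also tolerate slightly unstable agents. Theorem \ref{thm:rate} shows that this exponent is optimal up to a factor $O(\log N)$ among anonymous protocols with the same alphabet. For changing roots and $N\ge4$ it is optimal up to a factor $O(d)$ among all protocols, quantized or not. We also show that the linear control law of \cite{source}, with a different gain and encoder, works with one bit on every fixed directed graph with a spanning tree, given a bound on the initial states (Theorem \ref{thm:fixed}).

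The main obstacle under switching is that a sender does not know who has heard it. A receiver that misses a symbol can no longer reproduce the sender's predictor, so the encoders of \cite{li2011,source} do not apply. In our scheme no agent estimates a neighbor. The agents only test whether they lie on the same side of a point of a periodic grid, and those that detect a conflict move to that point. Several ingredients come from earlier work. Synchronization is reduced to agreement on a constant as in \cite{scardovi}. The conflict test is a form of crusader agreement \cite{dolev}, spread over many steps as in \cite{cbfn}. Bisection by such tests, with exponential search for unbounded inputs, is used for asynchronous Byzantine agreement in \cite{mizrahi}, and periodic quantizers are used for decentralized learning in \cite{moniqua}. To our knowledge, the new parts are the two- and three-symbol realizations on rooted networks, the schedule that keeps exponential convergence although some tests fail undetectably, and the lower bounds for anonymous agents.

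Section \ref{sec:problem} describes the model. Section \ref{sec:fixed} treats fixed topologies with a linear control law, and Section \ref{sec:switching} treats switching topologies. Lower bounds are proved in Section \ref{sec:lower}. Sections \ref{sec:example} and \ref{sec:conclusion} contain an example and concluding remarks. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and the matrix norms they induce, $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product and $\mathbf 1$ for the all-one vector. Inequalities between symmetric matrices are in the semidefinite order. Logarithms are to base 2.

\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ agents
\begin{equation}\label{agent}
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),\qquad x_i(t)\in\R^n .
\end{equation}

\begin{assu}\label{ass:agent}
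$(A,B)$ is stabilizable, $(C,A)$ is detectable, and $\rho(A)\ge1$.
\end{assu}

The agents are called \emph{critical} if $\rho(A)=1$. We choose coordinates $x_i=(x_i^u,x_i^s)$ in which $A=\mathrm{diag}(A_u,A_s)$, and split $B$ into $B_u$ and $B_s$ accordingly. Here $A_u\in\R^{d\times d}$ is in real Jordan form, and its $j$-th coordinate belongs to an eigenvalue $\lambda_j$ with $|\lambda_j|\ge1$. The other block has $\sigma=\rho(A_s)<1$, with $\sigma=0$ if $d=n$. For $0<\g<1$ put
\begin{equation}
H(\g)=\sum_{j=1}^d\log\frac{|\lambda_j|}{\g}.
\end{equation}
The oscillators of \cite{source} are controllable and observable, with $d=n=2m$ and $H(\g)=2m\log(1/\g)$.

The links at step $t$ form a directed graph $\mathcal G(t)$ on $\{1,\dots,N\}$. An edge $v\to i$ means that $i$ hears $v$. A \emph{root} of a graph is a node from which all others can be reached. We use two classes of graph sequences.
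\begin{itemize}
\item $\cR(N,T)$: for every $t$, the union of $\mathcal G(t),\dots,\mathcal G(t+T-1)$ has a root.
\item $\cR_0(N,T)$: some node, unknown to the agents, is a root of all these unions.
\end{itemize}
The smaller class $\cR_0(N,T)$ contains every fixed graph with a spanning tree and every sequence whose unions are strongly connected.

At step $t$, agent $i$ measures $y_i(t)$, broadcasts a symbol $s_i(t)$ from a given alphabet, receives the symbols of its in-neighbors and applies $u_i(t)$. It is not told who heard it. A \emph{protocol} specifies symbols and inputs as deterministic functions of $t$ and of what the agent has measured and received so far. In a \emph{labeled} protocol these functions may depend on $i$, and the receiver knows the sender of each symbol, as in \cite{source}. In an \emph{anonymous} protocol all agents use the same functions and receive only the multiset of incoming symbols.

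Consensus means that $x_i(t)-x_v(t)\to0$ for all $i,v$. A protocol has \emph{rate} $\g\in(0,1)$ on a class if for each bounded set of initial states there is a constant $\kappa$ such that
\begin{equation}\label{rate}
\|x_i(t)-x_v(t)\|\le\kappa\g^t
\end{equation}
for all $i,v,t$ and all sequences in the class. Its convergence exponent is $\log(1/\g)$.

Agents could agree without communicating by steering themselves to zero. To exclude this, we require protocols to be \emph{noninvasive}: if $x_1(0)=\dots=x_N(0)$, then all inputs are identically zero, for every sequence in the class. The protocol of \cite{source} has this property.

\begin{rem}
In \cite{source} the zero level of the quantizer is conveyed by silence, so that three levels count as one bit. On a switching network silence cannot be told from a missing link. We therefore count every symbol, and one bit means two symbols.
\end{rem}

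\section{Fixed Topology Case}\label{sec:fixed}

We begin in the setting of \cite{source} and keep the form of its control law. This shows that the growth of the bit count with $m$, and the restriction to undirected graphs, are not caused by that form. The later sections do not depend on this one.

\begin{assu}\label{ass:fixed}
$(A,B)$ is controllable, $(C,A)$ is observable, and all eigenvalues of $A$ lie on the unit circle. The graph is fixed and has a root, with a weight $g_{iv}>0$ on each edge $v\to i$ and $g_{iv}=0$ otherwise. A positive bound $C^*\ge\max_i\|x_i(0)\|_\infty$ is known.
\end{assu}

The Laplacian $L$ then has a simple zero eigenvalue, and its other eigenvalues have positive real parts. Let $\pi^TL=0$ and $\pi^T\mathbf 1=1$. Apply Lyapunov's theorem to the map induced by $L$ on $\R^N/\R\mathbf 1$. It gives a matrix $V\in\R^{(N-1)\times N}$ with kernel $\R\mathbf 1$, matrices $\Lambda,Y$ and a number $h>0$ such that
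\begin{equation}\label{laplacian}
VL=\Lambda V,\qquad \Lambda+\Lambda^T\ge2hI,\qquad L=YV .
\end{equation}

\subsection{Encoding-decoding scheme and distributed control law}

We use a block code of the kind familiar from single-loop control \cite{tatikonda}. The powers of $A$ grow polynomially, so there is a positive integer $\nu$ such that $\ell=n\nu$ satisfies
\begin{equation}\label{block}
2^{-\nu}\|A^{\ell}\|_\infty\le1/4 .
\end{equation}
Let $a=\max_{0\le s\le\ell}\|A^s\|_\infty$, $p_0=2aC^*$ and $p(t)=p_0\g^t$. Agent $i$ and its out-neighbors maintain the same estimate, given by $\hat x_i(0)=0$ and
\begin{equation}\label{decoder}
\hat x_i(k\ell+s)=A^s\hat x_i(k\ell)\quad(0\le s<\ell),\qquad
\hat x_i(k\ell+\ell)=A^\ell[\hat x_i(k\ell)+q_i(k)] .
\end{equation}
Here $q_i(0)=0$, and zeros are sent during the first block. For $k\ge1$, agent $i$ computes $x_i(k\ell)$ from its own outputs and inputs. It divides $[-p(k\ell),p(k\ell)]$ into $2^\nu$ equal intervals and rounds each coordinate of $x_i(k\ell)-\hat x_i(k\ell)$ to a nearest midpoint. The result is $q_i(k)$, and its $n\nu=\ell$ bits are sent one per step during the block. The control law is
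\begin{equation}\label{linear}
u_i(t)=\frac1h K\sum_{v}g_{iv}[\hat x_v(t)-\hat x_i(t)] .
\end{equation}

\subsection{Consensus analysis and data rate}

The gain $K$ is obtained from the parametric Lyapunov equation of \cite{zhou}.

\begin{lem}\label{lem:gain}
For $0<r<1$ let
\[
P=\Big(\sum_{k\ge1}r^{2k}A^{-k}BB^T(A^{-k})^T\Big)^{-1},\qquad K=B^TPA,\qquad \beta=r^{-2n}-1 .
\]
Under Assumption \ref{ass:fixed}, $P$ is positive definite and nonincreasing in $r$. If $\beta\le1/2$, then
\[
B^TPB\le\beta I,\qquad A^TPA\le r^2P+K^TK,\qquad K^TK\le2\beta P .
\]
\end{lem}

\begin{thm}\label{thm:fixed}
Let Assumption \ref{ass:fixed} hold, take $K$ from Lemma \ref{lem:gain} and put $\g=(1+r)/2$. For all $r<1$ sufficiently close to 1, the one-bit protocol \eqref{decoder}--\eqref{linear} gives
\[
x_i(t)-A^t\sum_v\pi_vx_v(0)=O(\g^t),\qquad i=1,\dots,N .
\]
\end{thm}

\begin{IEEEproof}
1) Preparation. Take $r\ge1/2$ so close to 1 that $\beta\le\min\{1/2,h^2/\|\Lambda\|^2\}$ and $\g^\ell\ge1/2$. Let $x$, $u$ and $e$ stack the vectors $x_i$, $u_i$ and $e_i=\hat x_i-x_i$. Put $\delta=(V\otimes I)x$, $\eta=(V\otimes I)e$ and $\|\delta\|_P^2=\delta^T(I\otimes P)\delta$. Then
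\begin{equation}\label{closed}
u=-h^{-1}(Y\otimes K)(\delta+\eta),\qquad
\delta(t+1)=(I\otimes A)\delta(t)-h^{-1}(\Lambda\otimes BK)[\delta(t)+\eta(t)] .
\end{equation}
With $w=(I\otimes K)\delta$, Lemma \ref{lem:gain} and \eqref{laplacian} give
\[
\|(I\otimes A)\delta-h^{-1}(\Lambda\otimes B)w\|_P^2
\le r^2\|\delta\|_P^2+\big(1-2+\beta\|\Lambda\|^2/h^2\big)\|w\|^2\le r^2\|\delta\|_P^2 .
\]
Since $K^TB^TPBK\le2\beta^2P$, it follows that
\begin{equation}\label{contract}
\|\delta(t+1)\|_P\le r\|\delta(t)\|_P+\sqrt2\,\beta h^{-1}\|\Lambda\|\,\|\eta(t)\|_P .
\end{equation}

2) Estimation error. Let $\varepsilon=1/(4\ell a\|B\|_\infty)$. We prove by induction on $t$ that
\begin{equation}\label{smallu}
\|u(t)\|_\infty\le\varepsilon p(t).
\end{equation}
Suppose this holds at all times before $t$. Up to time $t$, the inputs applied within block $k$ then change a state in that block, or at its end, by at most $p(k\ell)/4$ in the maximum norm.

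The bound $\|e_i(k\ell)\|_\infty\le p(k\ell)$ holds for $k=0,1$, because the inputs vanish in the first block. If it holds for some $k\ge1$ with $k\ell+\ell\le t$, the rounding error is at most $2^{-\nu}p(k\ell)$. By \eqref{block},
\[
\|e_i(k\ell+\ell)\|_\infty\le p(k\ell)/4+p(k\ell)/4\le p(k\ell+\ell).
\]
Thus the bound holds whenever $k\ell\le t$, and $\|e_i(s)\|_\infty\le(2a+1)p(s)$ for all $s\le t$.

3) Convergence. The constants $\kappa_1,\kappa_2,\kappa_3$ below do not depend on $r$ or $t$. Since $P$ is bounded above by its value at $r=1/2$, step 2) and \eqref{contract} yield
\[
\|\delta(t)\|_P\le\kappa_1\Big(1+\frac{\beta}{\g-r}\Big)p(t)\le\kappa_2p(t).
\]
The second inequality holds because $\beta/(\g-r)\to4n$ as $r\to1$. By \eqref{closed} and $K^TK\le2\beta P$, we get $\|u(t)\|_\infty\le\kappa_3\sqrt\beta\,p(t)$. This proves \eqref{smallu} once $\kappa_3\sqrt\beta\le\varepsilon$. Hence $\delta(t)=O(\g^t)$. Finally, $\pi^TL=0$ implies $\sum_v\pi_vx_v(t)=A^t\sum_v\pi_vx_v(0)$.
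\end{IEEEproof}

\section{Switching Topology Cases}\label{sec:switching}

We now return to Assumption \ref{ass:agent}. Each agent keeps a vector $z_i(t)\in\R^d$, its current proposal for the initial state of the common trajectory, and tracks $A_u^tz_i(t)$. The messages serve only to bring the proposals together.

\subsection{Encoding-decoding scheme and distributed control law}

During the first $n$ steps each agent sends zeros and applies no input. By detectability the unobservable subspace lies in $\{x^u=0\}$, so these outputs determine $x_i^u(0)$. From then on the agent can compute $x_i^u(t)$. Put $z_i(t)=x_i^u(0)$ for $t\le n$. Since $(A_u,B_u)$ is controllable, we can choose $F$ with $A_u+B_uF$ nilpotent. The control law is
\begin{equation}\label{tracking}
u_i(t)=F\,[x_i^u(t)-A_u^tz_i(t)] ,
\end{equation}
which is zero for $t\le n$. The updates of $z_i$ are built in four layers.

\emph{Comparisons.} A comparison of length $\ell$ occupies $\ell$ steps, numbered $\tau=0,\dots,\ell-1$. Each agent enters it unmarked and with a color $c_i\in\{0,1\}$. A mark takes effect from the next step and lasts until the comparison ends. One of three schemes is used throughout.
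\begin{itemize}
\item Scheme I. An unmarked agent sends its color and a marked agent sends a third symbol $*$. An agent becomes marked when it receives a symbol other than its color.
\item Scheme II. This is Scheme I, except that a marked agent sends 0 if $\tau<\ell/2$ and 1 otherwise.
\item Scheme III. Let $b=\lfloor\tau/\lfloor\sqrt\ell\rfloor\rfloor$, and define the set $S_b$ of positive integers by $b=\sum_{v\in S_b}2^{v-1}$. An agent in $S_b$ sends 1 if it is marked and 0 if not. Every other agent sends its color. Agent $i$ becomes marked when it receives 1 from an agent in $S_b$, or $1-c_i$ from an agent outside $S_b$.
\end{itemize}
With each scheme we associate a class of networks and a number $D$:
\begin{equation}\label{table}
\begin{array}{c|c|c|c|c}
\text{scheme}&\text{symbols}&\text{protocol}&\text{class}&D\\ \hline
\text{I}&3&\text{anonymous}&\cR(N,T)&(N-1)T\\
\text{II}&2&\text{anonymous}&\cR_0(N,T)&2(N-1)T\\
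\text{III}&2&\text{labeled}&\cR(N,T)&\max\{2^N,T\}^2
\end{array}
\end{equation}

\emph{Tests.} A test $(p,\phi)$, with scale $p>0$ and offset $\phi$, acts on one coordinate $j$ of the proposals. The agents run a comparison with the colors
\[
c_i=\Big\lfloor\frac{z_{ij}-\phi}{2p}\Big\rfloor \bmod 2 .
\]
At its end, each marked agent replaces $z_{ij}$ by the nearest point of the grid $\phi+2p\Z$, taking the lower one in a tie.

\emph{Sweeps.} A sweep with length $\ell$, top scale $\bar p$ and depth $M$ consists of $2M+2$ tests on the same coordinate, all with comparisons of length $\ell$. The first two are $(\bar p,0)$ and $(\bar p,\bar p)$. They are followed by the pair $(p,p/2)$, $(p,-p/2)$ for $p=\bar p,\bar p/2,\dots,2^{1-M}\bar p$ in turn.

\emph{Epochs.} The design parameters are a finite or infinite list of lengths $\ell_1<\ell_2<\cdots$, positive weights $\omega_g$ with $\sum_g\omega_g\le1$, and positive weights $\alpha_1,\dots,\alpha_d$ with sum 1. Epochs $k=1,2,\dots$ follow one another from time $n$. In epoch $k$ the agents take in increasing order all indices $g$ with $g\le k$ and $\ell_g\le2^{k/2}$. For each such $g$ and each $j=1,\dots,d$, they sweep coordinate $j$ with
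\begin{equation}\label{schedule}
\ell=\ell_g,\qquad \bar p=16^{k^2},\qquad M=4k^2+\big\lceil 2^k\alpha_j\omega_g/\ell_g\big\rceil .
\end{equation}
The schedule depends only on the clock.

\begin{rem}
A test can fail because its comparison is too short for the network, or because its grid is too fine for the present disagreement. The agents do not try to detect either event. We shall see that a faulty sweep enlarges the disagreement by at most a constant factor, whereas one correct sweep reduces it to the sweep's final resolution.
\end{rem}

\subsection{Lemmas}

In the following lemmas the graph sequence belongs to the class listed for the chosen scheme in \eqref{table}.

\begin{lem}\label{lem:compare}
If all colors are equal, no agent becomes marked. If $\ell\ge D$, then all agents that are unmarked at the end of the comparison have the same color.
\end{lem}

For a fixed coordinate $j$, we call $z_{1j},\dots,z_{Nj}$ the \emph{values}. Their \emph{hull} is $[\min_iz_{ij},\max_iz_{ij}]$, and its length is their \emph{spread}. A test $(p,\phi)$ is \emph{well scaled} if every grid point in the hull is at distance less than $p$ from both ends of the hull. This holds in particular if the spread is less than $p$.

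\begin{lem}\label{lem:test}
A test moves each value by at most $p$. A well scaled test keeps the values in their hull. If in addition $\ell\ge D$, the interior of the new hull contains no point of $\phi+2p\Z$.
\end{lem}

\begin{lem}\label{lem:sweep}
Consider a sweep with length $\ell$, top scale $\bar p$ and depth $M$.

1). If the values start in an interval $J$, they remain throughout the sweep in the concentric interval that is 13 times as long.

2). If $\ell\ge D$ and the initial spread is less than $\bar p$, the values remain in their initial hull and the final spread is at most $2^{-M}\bar p$.
\end{lem}

\subsection{Convergence analysis and data rate}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:agent} hold, choose a row of \eqref{table} and let $\sigma<\g<1$. Consider either of the following cases.

a). $H(\g)<1/(8D)$. The protocol uses the single length $\ell_1=D$, with $\omega_1=1$ and $\alpha_j=\log(|\lambda_j|/\g)/H(\g)$.

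b). $\rho(A)=1$ and $H(\g)<1/(16D\log^2(4D))$. The protocol uses $\ell_g=2^g$, $\omega_g=1/(g(g+1))$ and $\alpha_j=1/d$, and so does not depend on $N$, $T$ or $\g$.

Then the protocol is noninvasive, and an agent that never receives a symbol applies no input. Moreover, for every $\bar\delta>0$ there is a constant $\kappa$ with the following property. For every sequence in the class and all initial states with $\delta_0=\max_{i,v}\|x_i(0)-x_v(0)\|\le\bar\delta$, there is $\xi\in\R^n$ such that
\begin{equation}\label{conclusion}
\|x_i(t)-A^t\xi\|+\|u_i(t)\|\le\kappa\g^t,\qquad \|\xi-x_i(0)\|\le\kappa\delta_0
\end{equation}
for all $i$ and $t$. In neither case does the protocol use $\bar\delta$.
\end{thm}

For critical agents $H(\g)\to0$ as $\g\to1$. Thus the protocol of case b) converges exponentially for every $N$, every $T$ and all initial states.

\begin{IEEEproof}
1) Preparation. An agent that is never marked keeps $z_i=x_i^u(0)$, so its input \eqref{tracking} is zero. This applies to an agent that receives nothing. By Lemma \ref{lem:compare} it also applies to all agents when the initial states coincide.

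In case a) let $g=1$. In case b) let $g$ be the least positive integer with $2^g\ge D$, so that $\ell_g\le2D$ and $g(g+1)\le\log^2(4D)$. In both cases $\ell_g\ge D$ and $\alpha_jH(\g)=\log(|\lambda_j|/\g)$, and we can fix $R$ with
\begin{equation}\label{R}
H(\g)<R<\omega_g/(8\ell_g).
\end{equation}
By \eqref{schedule}, epoch $k$ lasts at most $2^{k+1}+dk2^{k/2}(8k^2+4)$ steps. Its end time $t_k$ therefore satisfies
\begin{equation}\label{time}
t_k\le(1+o(1))\,2^{k+2}.
\end{equation}
Below, $\kappa$ denotes constants that may depend on the model, the design parameters, $N,T,\g,R$ and $\bar\delta$. They do not depend on time, on the graph sequence or on the initial states.

2) Exponential convergence of the proposals. Fix a coordinate $j$. Put $a=\alpha_j\omega_g/\ell_g\le1$ and $\epsilon_k=2^{-a2^k}$. The first $k$ epochs contain at most $k^2$ sweeps of this coordinate. By Lemma \ref{lem:sweep}.1), the spread during these epochs is at most $13^{k^2}\bar\delta$.

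Choose $k_0\ge g$ such that $2^{k_0/2}\ge\ell_g$ and $13^{k^2}\bar\delta<16^{k^2}$ for all $k\ge k_0$. In an epoch $k\ge k_0$, Lemma \ref{lem:sweep}.2) applies to every sweep whose index is at least $g$. The sweep with index $g$ leaves a spread of at most $\epsilon_k$, and the later ones keep the values in their hull. So the spread at time $t_k$ is at most $\epsilon_k$.

In epoch $k+1$ only the first $g-1$ sweeps can move values out of their hull. Hence all values at all times in $[t_k,t_{k+1}]$ lie in one interval of length at most $13^{g-1}\epsilon_k$. Consecutive intervals intersect, and $\epsilon_{k+1}\le2^{-a}\epsilon_k$. It follows that all values converge to one limit $z_j^*$, with
\begin{equation}\label{tail}
|z_{ij}(t)-z_j^*|\le\kappa\epsilon_k\qquad(t\ge t_k,\ k\ge k_0).
\end{equation}
By \eqref{R} and \eqref{time}, $\alpha_jRt_{k+1}\le a2^k$ for all large $k$. During the finitely many remaining epochs, $|z_{ij}(t)-z_j^*|$ is bounded by Lemma \ref{lem:sweep}.1) and \eqref{tail}. Therefore
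\begin{equation}\label{zrate}
|z_{ij}(t)-z_j^*|\le\kappa\,2^{-\alpha_jRt}\qquad(t\ge0).
\end{equation}

3) Location of the limit. Assume $\delta_0>0$, since otherwise no value moves. Let $k_1$ be the least $k\ge1$ with $2^{-2^k}<\delta_0$. Every scale used in epoch $k$ exceeds $2^{-2^k}$. So all tests before epoch $k_1$ are well scaled, and they keep the values in their hull.

Put $k_2=\max\{k_0,\,k_1+\lceil\log(1/a)\rceil\}$, so that $\epsilon_{k_2}<\delta_0$. Up to time $t_{k_2}$, at most $\mu=k_0^2+g(2+\log(1/a))$ sweeps can move values out of their hull. All values up to that time thus lie in an interval of length $13^\mu\delta_0$. Together with \eqref{tail} for $k=k_2$, this gives
\begin{equation}\label{near}
|z_j^*-z_{ij}(0)|\le\kappa\delta_0 .
\end{equation}

4) States and inputs. The $j$-th column of $A_u^t$ has norm at most $\kappa(1+t)^d|\lambda_j|^t$. By \eqref{R}, $|\lambda_j|2^{-\alpha_jR}<\g$. Hence \eqref{zrate} shows that $f_i(t)=A_u^t(z_i(t)-z^*)$ satisfies $\|f_i(t)\|\le\kappa\g^t$. For $w_i(t)=x_i^u(t)-A_u^tz^*$ we have
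\[
w_i(t+1)=(A_u+B_uF)w_i(t)-B_uFf_i(t),\qquad u_i(t)=F[w_i(t)-f_i(t)] .
\]
The matrix $A_u+B_uF$ is nilpotent and $w_i(0)$ is bounded by \eqref{near}. So $w_i(t)$ and $u_i(t)$ are bounded by $\kappa\g^t$. Since $\sigma<\g$, the same is true of $x_i^s(t)-A_s^tx_1^s(0)$. Now \eqref{conclusion} holds with $\xi=(z^*,x_1^s(0))$.
\end{IEEEproof}

\begin{rem}\label{rem:osc}
For the oscillators of \cite{source}, Scheme II in case a) uses one bit per step and attains on $\cR_0(N,T)$ every rate with
\[
\log(1/\g)<\frac1{32\,m(N-1)T},
\]
whatever the frequency $\theta$. The fixed networks of \cite{source} are covered by $T=1$. Case a) also admits poles outside the unit circle, provided that $\sum_j\log|\lambda_j|<1/(8D)$. Unlike \eqref{linear}, the law \eqref{tracking} uses the agent's own unquantized state estimate, and it need not preserve the average of the states.
\end{rem}

\section{Lower Bounds}\label{sec:lower}

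We first show that the alphabets in \eqref{table} cannot be reduced. Assumption \ref{ass:agent} is in force, and protocols may depend on $N$ and $T$.

\begin{thm}\label{thm:alphabet}
1). With one symbol, no noninvasive protocol achieves consensus from all initial states, on any graph sequence.

2). If $N\ge5$, no anonymous noninvasive protocol with two symbols achieves consensus from all initial states for all sequences in $\cR(N,T)$.
\end{thm}

\begin{IEEEproof}
Since $\rho(A)\ge1$, there is $\xi$ such that $A^t\xi$ does not tend to zero.

1) With one symbol, what an agent receives does not depend on the initial states. Its input is then the same as if all agents had started from its own initial state, hence zero. Agents starting at $0$ and $\xi$ do not reach consensus.

2) For $\zeta\in\{0,\xi\}$, consider the reference run in which all agents start at $\zeta$ and the graph is a fixed directed cycle. By anonymity all agents send the same symbol at each step. So each receives exactly one copy of its own symbol, and all inputs are zero.

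Now start agents 3 and 4 at $\xi$ and all others at $0$. We choose the graphs step by step so that each of the agents $1,2,3,4$ always receives exactly one copy of its own symbol. Suppose this has been done before step $t$. Then agents 1 and 2 behave as in the reference run for $0$, and agents 3 and 4 as in the one for $\xi$. In particular $s_1=s_2$ and $s_3=s_4$ at step $t$. As there are only two symbols, one of the following cases occurs, and we use the edges shown:
\[
\begin{array}{ll}
s_1=s_3: & 2\to1,\ \ 1\to2,\ \ 1\to3,\ \ 3\to4,\ \ 1\to5;\\
s_1\ne s_3=s_5: & 2\to1,\ \ 1\to2,\ \ 1\to5,\ \ 5\to3,\ \ 3\to4;\\
s_3\ne s_1=s_5: & 4\to3,\ \ 3\to4,\ \ 3\to5,\ \ 5\to1,\ \ 1\to2.
\end{array}
\]
We add $5\to v$ for all $v>5$. Each of these graphs has a root and maintains the required property. The resulting sequence belongs to $\cR(N,1)\subseteq\cR(N,T)$, and along it $x_1(t)=0$ and $x_3(t)=A^t\xi$ for all $t$.
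\end{IEEEproof}

Combining Theorems \ref{thm:main} and \ref{thm:alphabet} gives the table in the Introduction.

\begin{cor}
Let Assumption \ref{ass:agent} hold with $\rho(A)=1$. The smallest alphabet with which a noninvasive protocol achieves consensus has two symbols on $\cR_0(N,T)$, for both labeled and anonymous protocols. On $\cR(N,T)$ it has two symbols for labeled protocols and, if $N\ge5$, three for anonymous ones. The numbers are the same when exponential convergence is required.
\end{cor}

We next bound the speed. The first part below adapts the bound of F\"ugger, Nowak and Schwarz \cite[Theorem 3]{fns} to the agents \eqref{agent}, and uses their graphs. The second combines the volume argument of \cite{tatikonda} with a network on which few agents hear anything new.

\begin{thm}\label{thm:rate}
1). If $N\ge4$ and a noninvasive protocol, with any finite or infinite alphabet, has rate $\g$ on $\cR(N,T)$, then
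\[
\log\frac{\rho(A)}{\g}\le\frac1{(N-2)T}.
\]

2). If an anonymous noninvasive protocol with $q\ge2$ symbols has rate $\g$ on $\cR_0(N,T)$, then
\[
H(\g)\le\frac{(q-1)\log(3N)}{(N-1)T}.
\]
\end{thm}

\begin{IEEEproof}
In both parts, edges are present only at the multiples of $T$, which we call active steps. Let $\kappa$ be the constant in \eqref{rate} for initial states in the unit ball.

1) For $a\in\{1,2,3\}$, let $\Psi_a$ consist of the edges from $1,2,3$ to $4$, the path $4\to\dots\to N$, and the edges from $N$ to the two nodes of $\{1,2,3\}\setminus\{a\}$. Node $a$ is a root of $\Psi_a$ and hears nobody. For a finite run $E$, let $E\Psi_a$ be its extension by a stage of $(N-2)T$ steps with $\Psi_a$ at the active steps. Write $E\sim_aE'$ if agent $a$ has the same initial state and the same receptions in two runs of equal length. It then has the same state in both.

Clearly $E\sim_aE'$ implies $E\Psi_a\sim_aE'\Psi_a$. We also have $E\Psi_a\sim_cE\Psi_b$ for $c\in\{1,2,3\}\setminus\{a,b\}$. Indeed, by induction on $s\le N-2$, after $s$ active steps the receptions can differ only at $a$, $b$ and $4,\dots,s+2$. The only in-neighbor of $c$ is $N$, which is not affected before it has sent its symbol in the last active step.

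Let $\|\xi\|=1$, and consider three runs of length zero. In $E_1$ all agents start at $0$. In $E_2$ agent 1 starts at $0$ and the others at $\xi$. In $E_3$ all start at $\xi$. Then $E_1\sim_1E_2\sim_2E_3$. Given such a chain, extend the two runs of each link $\sim_a$ by $\Psi_a$, and join the two extensions of each inner run by the relation just proved. This gives a chain of at most twice as many runs, each one stage longer.

At time $t=k(N-2)T$ we thus have a chain of at most $3\cdot2^k$ runs. By noninvasiveness, all states equal $0$ in the first run and $A^t\xi$ in the last. Neighboring runs share a state, and states within a run differ by at most $\kappa\g^t$. Since $\xi$ was arbitrary, $\rho(A)^t\le\|A^t\|\le3\cdot2^k\kappa\g^t$. Let $k\to\infty$.

2) Start agent 1 at $\xi=(\zeta,0)$, with $\zeta$ in the unit ball of $\R^d$, and start the other agents at $0$. At each active step, group the agents by the symbol they send, and call the least index of a group its head. Each head other than 1 hears agent 1, and each agent that is not a head hears the head of its group. These graphs are trees rooted at 1. Agent 1 hears nobody, so its input is the same as if all agents had started at $\xi$. Hence $x_1(t)=A^t\xi$.

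At an active step each agent other than 1 hears exactly one symbol, and at most $q-1$ of them hear a symbol different from their own. Let $\eta=(q-1)/(N-1)$. Over the first $k$ active steps, some agent $i\ne1$ therefore hears a different symbol at most $\eta k$ times.

Identify the alphabet with $\Z/q\Z$, and record at each active step the symbol heard minus the symbol sent. By determinism and anonymity, this record determines $x_i(kT)$, through a map that depends on neither $i$ nor $\zeta$. The number of records with at most $\eta k$ nonzero entries is
\[
\sum_{s\le\eta k}\binom ks(q-1)^s\le(N-1)^{\eta k}(1+\eta)^k\le(3N)^{\eta k}.
\]
By \eqref{rate}, that many balls of radius $\kappa\g^{kT}$ cover the image of the unit ball under $A_u^{kT}$. Comparing volumes gives $|\det A_u|^{kT}\le(3N)^{\eta k}(\kappa\g^{kT})^d$. Take logarithms, divide by $kT$ and let $k\to\infty$.
\end{IEEEproof}

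\begin{rem}
For the oscillators of \cite{source}, the supremum of the exponents of anonymous noninvasive one-bit protocols on $\cR_0(N,T)$ lies between
\[
\frac1{32\,m(N-1)T}\qquad\text{and}\qquad\frac{\log(3N)}{2m(N-1)T}.
\]
A higher order thus costs speed, although it costs no additional symbols. On $\cR(N,T)$, three symbols attain every exponent below $1/(16m(N-1)T)$, while for $N\ge4$ unquantized messages cannot exceed $1/((N-2)T)$. Part 1) also shows that if $\rho(A)>1$, no noninvasive protocol has a rate $\g<1$ on $\cR(N,T)$ for large $N$. So for Schemes I and III, a result valid for all $N$ and $T$ cannot extend beyond critical agents.
\end{rem}

\section{Numerical Example}\label{sec:example}

The example in \cite{source} has $N=5$, $m=2$ and $\theta=\pi/3$. It uses three bits per step on one fixed undirected graph, with $\g=0.9975$. For the same agents, Scheme II has $D=8$, and Theorem \ref{thm:main}.a) gives every rate above $2^{-1/256}$, for instance $\g=0.9973$. This uses one bit per step and holds for all sequences in $\cR_0(5,1)$. If the root may change at every step, Scheme I has $D=4$ and gives $\g=0.9947$, while no anonymous noninvasive one-bit protocol guarantees consensus. These figures compare guaranteed rates only, and not the constants in front of $\g^t$.

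To see the tests at work, take the path $1\to2\to3\to4\to5$, Scheme II with $\ell=8$, and the values $(0.1,0.3,0.6,0.8,0.9)$. In the test $(1,1/2)$ the colors are $(1,1,0,0,0)$. Agent 3 is marked in the first half of the comparison, and agents 4 and 5 in the second. The values become $(0.1,0.3,0.5,0.5,0.5)$. The test $(1,-1/2)$ changes nothing, and the test $(1/2,1/4)$ then gives $(0.1,0.25,0.25,0.25,0.25)$.

\section{Concluding Remarks}\label{sec:conclusion}

For stabilizable and detectable critical agents on uniformly rooted networks, the alphabet needed by a deterministic noninvasive protocol does not depend on the dynamics. One bit suffices if there is a persistent root or if senders can be identified. Otherwise three symbols suffice, and they are necessary for five or more agents.

Several questions remain. We have not settled whether two symbols suffice for at most four anonymous agents with changing roots. The exponent we prove for Scheme III is exponentially small in $N$, and we do not know whether this is unavoidable. A factor of order $\log N$ separates Theorems \ref{thm:main}.a) and \ref{thm:rate}.2). Finally, as in \cite{source}, we assumed a common clock, an exact model and exact arithmetic. Links may fail, but disturbances and corrupted symbols are not covered.

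\appendix

{\em Proof of Lemma \ref{lem:gain}.}
Let $W$ be the series in the definition of $P$. It converges because $\|A^{-k}\|$ grows polynomially, it is positive definite by controllability, and it is nondecreasing in $r$. This proves the first assertion. Shifting the index gives
\[
AWA^T=r^2(W+BB^T).
\]
Take determinants and use $|\det A|=1$ to get $\det(I+B^TPB)=r^{-2n}$. All eigenvalues of $I+B^TPB$ are at least 1, so $B^TPB\le\beta I$. Inverting the displayed identity by the matrix inversion lemma gives
\[
A^TPA=r^2P+K^T(I+B^TPB)^{-1}K\le r^2P+K^TK .
\]
The matrices $P^{1/2}BB^TP^{1/2}$ and $B^TPB$ have the same nonzero eigenvalues, so $PBB^TP\le\beta P$. Hence $K^TK\le\beta A^TPA\le\beta P+\beta K^TK$. For $\beta\le1/2$ this yields $K^TK\le2\beta P$. \IEEEQEDclosed

{\em Proof of Lemma \ref{lem:compare}.}
If all colors are equal and nobody is marked, none of the three marking rules is triggered. The first assertion follows by induction on the steps.

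For the second, let $U$ be the current set of marked agents and $V_c$ the set of unmarked agents of color $c$. The set $U$ can only grow and the sets $V_c$ can only shrink. Suppose that $V_0$ and $V_1$ are both nonempty at the end. Call any $T$ consecutive steps a window. We use the following fact: if a nonempty set omits a root of the union over a window, then at some step of the window an edge enters that set from outside.

Scheme I. Suppose that nobody becomes marked during some window, so that the three sets are constant in it. A root lies outside $V_c$ for at least one $c$, and so an edge enters $V_c$. It carries $1-c$ or $*$ and marks its receiver, a contradiction. Thus every window produces a new mark. After $N-1$ disjoint windows at most one agent is unmarked, contrary to our supposition.

Scheme II. Each half of the comparison contains $N-1$ disjoint windows. Let the persistent root have color $c$, so that it never belongs to $V_{1-c}$. During the half in which marked agents send $c$, every agent outside $V_{1-c}$ sends $c$. By the fact above, $V_{1-c}$ cannot stay unchanged through a window of that half. It has at most $N-1$ members, so it becomes empty, a contradiction.

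Scheme III. Here $\lfloor\sqrt\ell\rfloor\ge\max\{2^N,T\}$. So each of the values $b=0,\dots,2^N-1$ is used during a block of at least $T$ consecutive steps. Let $\iota(U)=\sum_{v\in U}2^{v-1}$, which increases with every new mark. We claim that $\iota(U)\ge b$ at the start of block $b$. This is clear for $b=0$, and the induction step is immediate if $\iota(U)>b$.

If $\iota(U)=b$, then $U=S_b$. Suppose that nobody becomes marked during the block. As before, an edge enters some $V_c$ from outside. Its sender either lies in $U=S_b$ and sends 1, or lies in $V_{1-c}$, outside $S_b$, and sends $1-c$. In both cases the receiver becomes marked, a contradiction. So $\iota(U)\ge b+1$ at the start of the next block, which proves the claim. For $b=2^N-1$ it says that all agents are marked, contrary to our supposition. \IEEEQEDclosed

{\em Proof of Lemma \ref{lem:test}.}
The grid has spacing $2p$, which gives the first assertion. Now let the test be well scaled. If the hull contains no grid point, all colors are equal. By Lemma \ref{lem:compare} nothing moves, and both remaining assertions hold.

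Otherwise the hull contains a grid point $z^\circ$ and lies in $(z^\circ-p,z^\circ+p)$. Then $z^\circ$ is the only grid point in the hull, and it is the nearest grid point to every value. All marked agents move to it, so the values stay in the hull. The values less than $z^\circ$ have one color, and the remaining values have the other. If $\ell\ge D$, Lemma \ref{lem:compare} places all unmarked agents on the same side of $z^\circ$. Hence $z^\circ$ is not interior to the new hull. \IEEEQEDclosed

{\em Proof of Lemma \ref{lem:sweep}.}
1). Let $\delta$ be the length of $J$. The tests with scale greater than $\delta$ come first. By induction they are well scaled and keep the values in $J$. Among the remaining tests, the largest scale is at most $\delta$ and occurs at most four times. Each later scale is half the preceding one and occurs twice. By Lemma \ref{lem:test}, these tests move each value by at most $4\delta+2(\delta/2+\delta/4+\cdots)=6\delta$ in total.

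2). The first two tests are well scaled, and their grids together form $\bar p\Z$. By Lemma \ref{lem:test}, the hull afterwards lies in a cell of $\bar p\Z$, that is, a closed interval between two consecutive points.

Suppose that the hull lies in a cell of $p\Z$ before the tests $(p,p/2)$ and $(p,-p/2)$. Their grids together form $p/2+p\Z$, whose only point in that cell is the midpoint. Both tests are therefore well scaled, and afterwards the midpoint is not interior to the hull. So the hull lies in a cell of $(p/2)\Z$. After $M$ such pairs the spread is at most $2^{-M}\bar p$. Every test was well scaled, so the values never left their initial hull. \IEEEQEDclosed

\end{document}
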